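\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Intuition}[1]{\par\smallskip\noindent\textbf{Intuition.} \emph{#1}\par\smallskip}
\newcommand{\Note}{\par\smallskip\noindent\textbf{Note.} }

\title{On the Parallel I/O Cost of LU Factorization:\\ A Short Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication is a principal cost of dense matrix factorization. Kwasniewski et al.\ stated that classical LU factorization of an $N\times N$ matrix, on $P$ processors with $M$ words each, requires $\frac23 N^3/(P\sqrt M)-O(N^2/P)$ I/O operations on some processor. We give a short, self-contained proof in their parallel red-blue pebble game, with recomputation allowed. The proof traces every operand back to a load and then counts loads. It also gives their exact inequality, lower-order terms included, when the factors are written out and $PM\ge N^2$. With no added hypothesis that exact inequality is false. Finally, a plain tiling attains the constant $2/3$ in communication volume when $M\to\infty$ and $N^2/P\ll M\ll N^2/P^{2/3}$.
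\end{abstract}

\section{Introduction}

Large linear algebra computations often spend more time moving data than operating on it. Lower bounds on I/O show how much of this traffic is unavoidable. Their leading constants matter, because competing algorithms usually agree in order of growth.

For parallel LU factorization, Kwasniewski et al.~\cite{source} stated that the I/O cost $Q$ of the busiest processor satisfies
\begin{equation}\label{eq:source}
Q\;\ge\;\frac{2N^3-6N^2+4N}{3P\sqrt M}+\frac{N(N-1)}{2P}
\;=\;\frac{2N^3}{3P\sqrt M}+O\Big(\frac{N^2}{P}\Big).
\end{equation}
They paired this with an algorithm, COnfLUX, of leading cost $N^3/(P\sqrt M)$. Their derivation of~\eqref{eq:source} passes through $X$-partitions, minimum dominator sets, a constrained optimization problem, and rules for combining statements.

Matrix multiplication has a much shorter argument: cut the execution into intervals and count the operands available in each~\cite{irony,smith}. It does not apply directly to LU. An element can be loaded as an accumulator, become an entry of $L$ or $U$, and then serve as a factor without a second load. With recomputation this can happen many times, on many processors.

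In this work we remove that obstacle by choosing which executions to count. For each element we look at the earliest load from which its final value is ever obtained. No other load of that element then needs to be counted twice. The rest of the proof uses only the AM--GM inequality and convexity, and relies on no cited result.

Our contributions are the following.
\begin{itemize}
\item A short proof that every pebbling of the LU graph, with or without recomputation, costs at least $\frac{2N^3}{3P\sqrt M}-O(N^2/P)$ (Theorem~\ref{thm:lower}).
\item From the same lemmas, the exact inequality~\eqref{eq:source} when the factors are written out and $PM\ge N^2$ (Theorem~\ref{thm:lower}). The second condition is forced by the parallel machine of~\cite{source}, which has no global memory. If the factors are not written out, \eqref{eq:source} holds for $P\ge43$ and $PM\ge3N^2$, but can fail for $P=1$ (Section~\ref{sec:nowrite}).
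\item A schedule of cost at most $0.95\,N^3/(P\sqrt M)+2M$, for large $P$ and $M$ with $2N^2/P\le M\le N^2/P^{2/3}$. The constant tends to $2/3$ as $M$ and $PM/N^2$ grow (Theorem~\ref{thm:upper}). This bounds communication volume, not running time.
\end{itemize}

\section{Background}

\subsection{Input Program}

Let $N\ge2$. As in~\cite{source}, the lower bound concerns in-place elimination without pivoting:
\begin{quote}
\textbf{for} $k=1,\dots,N-1$, \textbf{for} $i=k+1,\dots,N$:\\
\hspace*{1.5em}$A[i,k]\leftarrow A[i,k]/A[k,k]$\\
\hspace*{1.5em}\textbf{for} $j=k+1,\dots,N$:\quad $A[i,j]\leftarrow A[i,j]-A[i,k]\,A[k,j]$
\end{quote}
Its computational directed acyclic graph (cDAG) has one vertex for each \emph{version} of each \emph{element} $(i,j)$. The versions of an element form a chain from an input vertex to a \emph{final} version. The predecessors of a non-input vertex are the previous version of the same element and final versions of other elements.

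We call an instance $(i,j,k)$ of the last statement an \emph{update} of $(i,j)$. Its \emph{accumulator} is the previous version of $(i,j)$. Its \emph{factors} are the final versions of $(i,k)$ and $(k,j)$. Put
\[
T=\sum_{k=1}^{N-1}(N-k)^2=\frac{2N^3-3N^2+N}{6},\qquad D=N(N-1).
\]
There are $T$ updates. The $D$ elements outside the first row are exactly those whose final version is not an input.

\subsection{Machine Model and Pebble Game}

We use the parallel red-blue pebble game of~\cite[Sections 2.3 and 5]{source}, which extends that of Hong and Kung~\cite{hk}. Each of $P$ processors has $M$ red pebbles of its own hue. Initially the inputs carry blue pebbles and there are no red pebbles on the cDAG. A processor may
\begin{itemize}
\item \emph{load}: put its red pebble on a vertex that carries any pebble;
\item \emph{store}: put a blue pebble on a vertex that carries its red pebble;
\item \emph{compute}: put its red pebble on a non-input vertex whose predecessors all carry its red pebbles;
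\item \emph{discard} a pebble.
\end{itemize}
A \emph{schedule} is a sequence of moves that ends with a blue pebble on every vertex without successors. We omit moves that duplicate a pebble already in place. The cost $Q$ is the maximum, over processors, of the number of loads and stores.

A vertex may be computed many times. Each compute move for an update is an \emph{execution} of that update. The only vertex without successors is the final version of $(N,N)$. All other vertices are its ancestors, so every update is executed at least once.

A schedule \emph{writes the factors} if it stores the final versions of all $D$ elements outside the first row, so that $L$ and $U$ are output.

\section{A Bound for the Update Statement}

For a set $H$ of updates $(i,j,k)$, let $H_A$, $H_L$ and $H_U$ be the sets of elements $(i,j)$, $(i,k)$ and $(k,j)$ that occur in it. We start with the usual consequence of the Loomis--Whitney inequality~\cite{lw,irony,smith}, proved directly.

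\begin{lemma}\label{lem:volume}
If $|H_A|+|H_L|+|H_U|\le X$, then $|H|\le(X/3)^{3/2}$.
\end{lemma}

\begin{proof}
Let $H_L$ have $x_k$ elements in column $k$, and let $H_U$ have $y_k$ elements in row $k$. The number of updates in $H$ with third index $k$ is at most
\[
\min\{|H_A|,\,x_ky_k\}\le\sqrt{|H_A|\,x_ky_k}\le\sqrt{|H_A|}\;\frac{x_k+y_k}{2}.
\]
Summing over $k$ gives $|H|^2\le|H_A|\,w^2$, where $w=(|H_L|+|H_U|)/2$. By AM--GM applied to $|H_A|,w,w$, this is at most $(X/3)^3$.
\end{proof}

\section{Data Reuse Across Versions}\label{sec:reuse}

Fix a schedule. We give every red pebble an \emph{origin}. If the pebble was placed by a load, its origin is that load. If it was placed by a compute move, it inherits the origin of the same processor's pebble on the previous version. Thus the origin of a pebble is always a load of the same element by the same processor.

For an element $e$ outside the first row, let $o_e$ be the \emph{earliest} origin of any red pebble ever placed on the final version of $e$. The \emph{completion} of $e$ is the first move that puts a pebble of origin $o_e$ on that version. It is a compute move, because a load of that version is preceded by a red pebble on it with an earlier origin.

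\begin{lemma}\label{lem:select}
Every update of $e$ has an execution, no later than the completion of $e$, whose accumulator has origin $o_e$ or earlier.
\end{lemma}

\begin{proof}
Let $o_e$ load version $v$. The updates after $v$ are executed with origin $o_e$ on the way from this load to the completion. The updates up to $v$ were executed before $o_e$, since $v$ already carried a pebble at that time. Their origins are therefore earlier.
\end{proof}

For each update we \emph{select} one such execution. The \emph{events} of a processor are its loads and its completions. The whole schedule contains exactly $D$ completions.

\begin{lemma}\label{lem:interval}
Suppose that an interval of one processor's moves begins with at most $m$ of its red pebbles in place and contains at most $r$ events. Then it contains at most $\big((m+r)/3\big)^{3/2}$ selected executions.
\end{lemma}

\begin{proof}
Let $H$ be the set of updates whose selected executions lie in the interval. For each element of $H_A$, record the origin of one pebble that serves as its accumulator in these executions. For each element of $H_L\cup H_U$, record the origin of one pebble that supplies it as a factor. The sets $H_L$ and $H_U$ lie on opposite sides of the diagonal, so we make $|H_A|+|H_L|+|H_U|$ records.

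Each recorded origin is a load in the interval or the origin of one of the initial pebbles. An origin belongs to a single element $e$. It is therefore recorded only once, unless it is recorded for both the accumulator and the factor of $e$.

In that case it is no later than $o_e$ by Lemma~\ref{lem:select}, and no earlier than $o_e$ by the definition of $o_e$. So it equals $o_e$, and this processor completes $e$. The completion comes no earlier than the recorded update and before the recorded use as a factor. Hence it lies in the interval, and we charge the second record to it.

Thus $|H_A|+|H_L|+|H_U|\le m+r$, and Lemma~\ref{lem:volume} applies.
\end{proof}

\Intuition{Among the selected executions, each element gets one free change of role, from accumulator to factor. Counting that change as a load makes LU look like matrix multiplication.}

\Note Completions cannot be left out of the count. The derivation in~\cite{source} treats the three operand sets as a minimum dominator set. This would allow only $(X/3)^{3/2}$ updates to be computed from $X$ values. However, all $T\sim N^3/3$ updates are computed from the $N^2$ inputs, and $N^3/3>(N^2/3)^{3/2}$. Lemma~\ref{lem:interval} replaces that step.

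\section{Deriving the Per-Processor Bound}

\begin{lemma}\label{lem:proc}
Let $0\le\mu\le M$ and $R\ge\mu$ be real numbers. A processor with at most $R$ events performs at most $\frac{\sqrt M}{2}\big(R-\frac\mu2\big)$ selected executions.
\end{lemma}

\begin{proof}
Write $R=2Mq+r$, with $q\ge0$ an integer and $\mu\le r<\mu+2M\le3M$. Working backwards from the processor's last move, cut off $q$ intervals of at most $2M$ events each, leaving an initial interval of at most $r$ events.

By Lemma~\ref{lem:interval}, each of the $q$ intervals contains at most $M^{3/2}=\frac{\sqrt M}{2}\cdot2M$ selected executions. The initial interval begins with empty memory, so it contains at most
\[
(r/3)^{3/2}\le\frac{\sqrt M}{2}\Big(r-\frac\mu2\Big).
\]
By convexity, it suffices to check this inequality at $r=\mu$ and $r=3M$. There it reads $\mu\sqrt{\mu/27}\le\mu\sqrt M/4$ and $2M\le3M-\mu/2$. Both hold because $\mu\le M$. Adding the intervals proves the lemma.
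\end{proof}

\Intuition{Each event pays for $\sqrt M/2$ updates, and about $\mu/2$ events are lost in filling an empty memory. The leading term needs only $\mu=0$.}

\section{Bounds of Parallel LU Factorization}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:lower}
For all $N\ge2$, $P$ and $M$, every schedule satisfies
\begin{equation}\label{eq:all}
Q\ge\frac{2N^3-3N^2+N}{3P\sqrt M}-\frac{N(N-1)}{P}.
\end{equation}
Every schedule that writes the factors satisfies
\begin{equation}\label{eq:write}
Q\ge\frac{2N^3-3N^2+N}{3P\sqrt M}+\frac12\min\Big\{M,\frac{N(N-1)}{P}\Big\}.
\end{equation}
In particular, it satisfies~\eqref{eq:source} whenever $PM\ge N^2$.
\end{theorem}

\begin{proof}
Let processor $p$ perform $\ell_p$ loads and $d_p$ completions, so that $\sum_pd_p=D$. Apply Lemma~\ref{lem:proc} with $R=Q+d_p$ and $\mu=0$, and sum over $p$. This gives $T\le\frac{\sqrt M}{2}(PQ+D)$, which is~\eqref{eq:all}.

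Now suppose that the factors are written. Let $s_p$ count those of the $D$ final versions that are first stored by $p$. Then $\sum_ps_p=D$ and $\ell_p+s_p\le Q$. The stored pebbles have distinct origins, so $s_p\le\ell_p$ and hence $s_p\le Q/2$. Summing gives $D\le PQ/2$, and therefore $Q-s_p\ge Q/2\ge D/P$.

We may thus apply Lemma~\ref{lem:proc} with $R=Q-s_p+d_p$ and $\mu=\min\{M,D/P\}$. In the sum over $p$, the stores cancel the completions:
\[
T\le\frac{\sqrt M}{2}\Big(PQ-\frac{P\mu}{2}\Big).
\]
This is~\eqref{eq:write}. If $PM\ge N^2$, then $\mu=D/P$, and~\eqref{eq:source} follows from $2N^3-3N^2+N\ge2N^3-6N^2+4N$.
\end{proof}

This completes the proof of the lower bound. The remaining results show how sharp it is.

\subsection{Schedules That Do Not Write the Factors}\label{sec:nowrite}

Read literally, the game requires only one vertex to be stored. Under that reading, \eqref{eq:source} is false in general. Take $P=1$, $N=16$ and $M=N^2+1$. Load the matrix, eliminate in place using the spare pebble, and store the last vertex. This costs $257$, whereas~\eqref{eq:source} demands more than $259$. With enough processors and memory, however, no output convention is needed.

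\begin{proposition}\label{prop:nowrite}
Every schedule satisfies
\begin{equation}\label{eq:indep}
Q+D/P\ge(3/2)^{1/3}\,D/P^{2/3}.
\end{equation}
If $P\ge43$ and $PM\ge3N^2$, every schedule satisfies~\eqref{eq:write}, and hence~\eqref{eq:source}.
\end{proposition}

\begin{proof}
Distinct completions have distinct origins, so $d_p\le\ell_p\le Q$. Apply Lemma~\ref{lem:interval} to each processor's entire run, with $m=0$:
\[
\frac{D^{3/2}}{3}\le T\le\sum_p\Big(\frac{Q+d_p}{3}\Big)^{3/2}\le\sqrt{\frac{2Q}{3}}\cdot\frac{PQ+D}{3}.
\]
Replacing $\sqrt Q$ by $\sqrt{Q+D/P}$ gives~\eqref{eq:indep}.

For $P\ge43$ we have $(3P/2)^{1/3}\ge4$, so $Q\ge3D/P$. If also $PM\ge3N^2$, Lemma~\ref{lem:proc} applies with $R=Q+d_p$ and $\mu=3D/P$. Summing over $p$ gives $T\le\frac{\sqrt M}{2}(PQ-D/2)$.
\end{proof}

Outside the cases covered by Theorem~\ref{thm:lower} and Proposition~\ref{prop:nowrite}, we prove~\eqref{eq:source} only up to $O(N^2/P)$. One such case is a sequential machine with $M<N^2-N$.

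\section{A Matching Schedule}

We now turn to the upper bound. Instead of analyzing COnfLUX, we cut the iteration space into boxes and give one box to each processor.

\subsection{Decomposition}

Let $b=\lfloor\sqrt M\rfloor-1$, and let $h\ge1$ be an integer. For each $t\ge0$ with $th<N$, \emph{stage} $t$ performs the elimination steps $k$ with $th<k\le(t+1)h$, as follows.
\begin{enumerate}
\item Cut the trailing matrix, of order $N-th$, into $\lceil(N-th)/b\rceil^2$ tiles of size at most $b\times b$. Give each tile to a processor that has not been used before. It loads the tile from the previous stage, or from the input if $t=0$.
\item In step $k$, the holders of column $k$ load the pivot and divide. Each processor then loads the multipliers and pivot-row elements that it needs, updates its tile, and discards these copies.
\item Each processor stores the final versions that it has computed.
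\end{enumerate}
A processor needs at most $b^2+2b+1\le M$ pebbles. It performs at most $2b$ loads per step, since a processor that loads the pivot already holds its multipliers. Its cost is therefore at most $2bh+2b^2$.

\subsection{Pivoting}

The same decomposition supports partial pivoting. The holders of column $k$ pass a running maximum from one to the next, and every processor of the stage reads the result. As in COnfLUX, the chosen row is masked instead of swapped. The next stage tiles the rows that have not yet been chosen.

This adds $O(1)$ words per processor per step and $O(b)$ words of row indices per processor. Decreasing $b$ by a constant makes room for them. The bound of $2b$ matrix elements per step holds wherever the pivots fall.

\subsection{I/O Cost}

\begin{theorem}\label{thm:upper}
Let $P$ and $M$ exceed a suitable absolute constant, and let $2N^2/P\le M\le N^2/P^{2/3}$. Then some schedule writes the factors with
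\[
Q\le0.95\,\frac{N^3}{P\sqrt M}+2M.
\]
If $M\to\infty$ and $c=PM/N^2\to\infty$ within this range, $0.95$ may be replaced by $\frac23+o(1)$. The same bounds hold with partial pivoting.
\end{theorem}

\begin{proof}
The function $f(x)=\max\{N+b-x,0\}^2$ is convex, so $f(th)$ is at most its mean over $[th-h/2,\,th+h/2]$. The number of processors used is thus at most
\[
\frac1{b^2}\sum_{t\ge0}f(th)\le\frac1{hb^2}\int_{-h/2}^{\infty}f(x)\,dx=\frac{(N+b+h/2)^3}{3hb^2}.
\]
Take $h=\lceil\theta N/c\rceil$ for a constant $\theta$. Since $(b+1)/N\le\sqrt M/N\le P^{-1/3}$, this number is at most $P$ provided that
\[
\Big(1+\frac{\theta}{2c}+P^{-1/3}\Big)^3\le3\theta\,\frac{b^2}{M}.
\]
For $c\ge2$ and large $P$ and $M$, the choice $\theta=0.47$ works, because $1.1175^3<1.40<1.41$. If $c,M\to\infty$, then $P\ge c^3\to\infty$, and every fixed $\theta>1/3$ works. The cost is at most
\[
2bh+2b^2\le2\theta\,\frac{N^3}{P\sqrt M}+2M.
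\]
Pivoting adds $O(h+b)=O(N^3/(PM))$ words, which is a fraction $O(1/\sqrt M)$ of the first term.
\end{proof}

For $M\to\infty$ and $N^2/P\ll M\ll N^2/P^{2/3}$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the optimal cost is $(\frac23+o(1))N^3/(P\sqrt M)$.

\Note The cost stated for COnfLUX is $N^3/(P\sqrt M)+O(N^2/P)$. Within its range, Theorem~\ref{thm:upper} achieves this with no error term once $M\le N^2/(12P^{2/3})$. Some such restriction is necessary. At $M=N^2/P^{2/3}$, inequality~\eqref{eq:indep} forces every pebbling of this cDAG to cost more than $1.14\,N^3/(P\sqrt M)$ for large $N$ and $P$. Theorem~\ref{thm:upper} does not cover the case $c=1$, where the stated cost is that of the classical 2D algorithm. Also, our stages run one after another, so we make no claim about running time or latency.

\section{Related Work}

Hong and Kung~\cite{hk} introduced the pebble game and the method of partitioning an execution. Irony, Toledo and Tiskin~\cite{irony} combined intervals with the Loomis--Whitney inequality, and also proved memory-independent bounds of the type~\eqref{eq:indep}. Dongarra et al.~\cite{dongarra} bounded the three operand sets jointly. Smith et al.~\cite{smith} obtained the sharp constant for matrix multiplication from intervals of $2M$ loads, assuming distinct matrices and no recomputation. Lemma~\ref{lem:volume} and the interval length in Lemma~\ref{lem:proc} come from this line of work.

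Ballard et al.~\cite{ballard} extended the interval method to LU. They assume that each result is computed once, and their constant is not sharp. Our counting of completions as loads adapts their accounting for operands created in fast memory. Olivry et al.~\cite{olivry} obtained the constant $2/3$ for sequential LU without recomputation. The parallel statement~\eqref{eq:source} is due to Kwasniewski et al.~\cite{source}. Their longer paper~\cite{sc21} keeps the same derivation and makes the condition $PM\ge N^2$ explicit. To our knowledge, the selection by earliest origin in Section~\ref{sec:reuse} is new. It is what lets the elementary argument handle recomputation on several processors.

On the algorithmic side, COnfLUX builds on the 2.5D factorization of Solomonik and Demmel~\cite{sd}. Tang~\cite{tang} observed that its analysis contains an $O(M)$ term and leaves the even distribution of pivots unproved. Keeping a square tile resident while streaming the factors past it is a standard device~\cite{smith}, and one box per processor is the decomposition used for matrix multiplication in~\cite{cosma}. Row masking is taken from~\cite{source}.

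\section{Conclusions}

The parallel I/O lower bound for LU follows from one counting argument. Each load pays for $\sqrt M/2$ updates, and each element needs at most one extra charge, however often it is recomputed. When the factors are written out and $PM\ge N^2$, the stores cover these charges, and the initially empty memories supply the additive term of~\eqref{eq:source}. A natural next question is whether the volume of Theorem~\ref{thm:upper} can be combined with a short critical path.

\end{document}
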